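# Learning rates of teams that watch stationary opponents through private noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a team of agents can learn a joint best response to stationary opponents when each agent has only its own noisy view of them. The agents know the game and their teammates, share a payoff that they do not observe, and see each other's actions along an arbitrary directed network. Their signals about the opponents do not depend on the team's actions, have full joint support, and let each agent estimate the opponents' strategies by itself.

For every finite game of this kind, we prove that the minimax regret over $T$ rounds is either zero or $T^\gamma$, up to a factor $O(\log^{3/2}T)$. The exponent $\gamma$ is a rational number in $[1/2,3/4]$. It does not depend on the noise, and it is computable when the payoffs are rational. Against one opponent, the possible exponents are exactly $3/4,\,2/3,\,5/8,\dots,(d+2)/(2d+2),\dots$ and $1/2$, where $d$ is the length of a simple contest played on the sets of best responses. As the number of opponents grows, every rational in the interval occurs. One deterministic algorithm attains all these rates, and the lower bound holds even with shared randomness.

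## 1. INTRODUCTION

Several criteria have been proposed for agents that learn alongside copies of themselves. Vu, Powers and Shoham [15] call such agents *self-agents* and ask them to respond jointly to a target class of opponents. When the self-agents share a payoff, their main requirement amounts to the following.

**Targeted Group Optimality:** *Against opponents from the target class, the team's average payoff comes within $\epsilon$ of its joint best response, after a number of rounds that does not depend on which members of the class it faces.*

They meet this requirement for stationary opponents when everyone sees every action, and they leave partial observability open. Partial observability creates a difficulty that a lone learner never faces. Even if every self-agent estimates the opponents well, the estimates differ slightly, and the agents may play parts of different best responses.

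For example, let two agents who cannot see each other guess an opponent's coin. They earn $1$ if both are right, $1/2$ if both are wrong, and $0$ if they disagree. If they see the same flips, their regret is of order $\sqrt T$. If each independently misreads a flip once in a million times, our results show that it is of order $T^{3/4}$, up to logarithms.

We find the corresponding rate for every game in the setting described below.

**Classification:** *Unless one joint action is always optimal, the minimax regret is $T\omega(T^{-1/2})$ up to a factor $O(\log^{3/2}T)$, for an explicit function $\omega$ of the payoffs and the network. The resulting exponent is rational and lies in $[1/2,3/4]$.*

**Possible Rates:** *With one opponent, the exponent is $1/2$ or $(d+2)/(2d+2)$ for an integer $d\ge1$, and all these values occur. With arbitrarily many opponents, every rational in $[1/2,3/4]$ occurs.*

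After reviewing earlier work, we define $\omega$, give an algorithm that attains it, and prove the matching lower bound. We then compute the possible rates and give a worst-case guarantee for self-agents with different payoffs.

Throughout, there are $n$ self-agents with finite action sets $A_i$, each of size at least two. We write $A=\prod_iA_i$ and $K=|A|$. There are finitely many opponents, with finite action sets $B_j$. In each round they draw their actions independently from an unknown fixed profile $w\in W=\prod_j\Delta(B_j)$. We regard $W$ as a convex subset of $\mathbb R^k$, where $k=\sum_j|B_j|$, with the $\ell_1$ norm.

The team's payoff is $R(a,b)\in[0,1]$, with expectation $R(a,w)$. The *loss* of a joint action is
$$\ell_w(a)=\max_{a'\in A}R(a',w)-R(a,w).$$
It is 1-Lipschitz in $w$. The game is *trivial* if some joint action has zero loss for every $w$.

When the opponents play $b$, a signal profile $s=(s_1,\dots,s_n)$ is drawn from a law $Q(\cdot\mid b)$ on a product of finite sets. Agent $i$ sees $s_i$ and the actions of its in-neighbors in a fixed directed network on the self-agents. It sees nothing else, and in particular it does not see the payoff. We make two assumptions.

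- **Noise:** $Q(s\mid b)>0$ for all $s$ and $b$.
- **Identification:** each agent $i$ has a function $\psi_i$ with $\mathbb E_w\psi_i(s_i)=w$ for all $w\in W$.

Both hold if each agent's reading of each opponent's action is independently replaced by a uniform one with a fixed probability in $(0,1)$. In general the signals may be correlated given $b$.

The agents share a description of this setting and know the round number. The *minimax regret* is
$$\mathrm{Reg}(T)=\inf\ \sup_{w\in W}\ \mathbb E_w\sum_{t=1}^T\ell_w(a_t),$$
where the infimum is over the team's algorithms. Our bounds hold with or without shared randomness. Positive constants $c,C$, and the constants in asymptotic notation, may depend on the game, the network and $Q$.

## 2. RELATED WORK

The criteria of [15] extend the two-player criteria of Powers and Shoham [14]. Both papers assume that actions are public. Brafman and Tennenholtz [4] study efficient coordination in common-interest games, using observed rewards. Cripps et al. [7] ask when private signals make a parameter approximate common knowledge. Their parameter ranges over a finite set, so the near ties that determine our rates do not arise.

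For a single learner, partial observability is well understood. Every finite partial-monitoring game has minimax regret $0$, $\sqrt T$, $T^{2/3}$ or $T$, up to logarithms [2]. Foster et al. [11] give general bounds for multi-agent decision making in which one algorithm receives the observations. In our setting such an algorithm always achieves $O(\sqrt T)$, so any further regret is the cost of acting separately.

One way to act separately is to insist on agreement, as in the work of Impagliazzo et al. [12]:

**Replicability:** *Two runs with the same random seed and independent samples return the same answer with high probability.*

Their randomized rounding, and their lower bound for testing a coin, contain the tradeoff behind the rate $T^{3/4}$ in our example. Exact agreement can be too much to ask, however, since many disagreements cost the team little.

The closest work exploits this fact in one family of games. Bubeck and Budzinski [5] and Bubeck, Budzinski and Sellke [6] obtain regret $\widetilde O(\sqrt T)$ in multi-player bandits with neither communication nor collisions. They use random boundaries to divide the parameter space into regions, arranged in [6] as a tree, and give compatible actions to neighboring regions. Liu and Sellke [13] prove gap-dependent lower bounds for that problem by a topological argument. These papers also handle bandit feedback, which we do not.

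Our algorithm takes the tree of regions from [6] and uses shifted dyadic grids as in [1]. It replaces shared randomness by variation over time, an idea found in both [15] and [5]. The new steps are to build the tree for an arbitrary game and network, and to show that nothing else does polynomially better.

Our description of a minimax rate by a modulus follows Donoho and Liu [8]. Lemma 2 is a finiteness principle in the spirit of those for Lipschitz selections [9]. Our lower bound changes one agent's view at a time, as do chain arguments in distributed computing [10].

## 3. A NEW MEASURE OF DIFFICULTY

The *audience* of agent $i$ consists of the agents reachable from $i$ in the network, including $i$ itself. These are the only agents whose actions can depend on $i$'s signals.

Call two joint actions *adjacent* if all coordinates in which they differ belong to a single audience. This makes $A$ a connected graph. When the network has no edges, adjacency means that only one agent changes its action. Paths and components of subsets of $A$ always refer to this graph.

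The *barrier* between two joint actions is the loss that the team must be prepared to suffer in passing from one to the other:
$$\beta_w(a,a')=\min_{\text{paths }P\text{ from }a\text{ to }a'}\ \max_{a''\in P}\ell_w(a'').$$
Paths include their endpoints, so $\beta_w(a,a)=\ell_w(a)$.

Suppose the estimates have accuracy $\sigma$. A team that plays $a$ at $w$ and $a'$ at $w'$ must cross this barrier somewhere in between. It has about $1+\|w-w'\|/\sigma$ distinguishable places in which to do so, and it can spread the cost among them. This suggests the following definition.

**Coordination Modulus:** *For $0<\sigma\le1$,*
$$\omega(\sigma)=\sigma+\max_{w_1,\dots,w_K\in W}\ \min_{a_1,\dots,a_K\in A}\ \max_{1\le p,q\le K}\ \frac{\beta_{w_p}(a_p,a_q)}{1+\|w_p-w_q\|/\sigma}.$$

We call the displayed fraction the *ratio* of the pair $(p,q)$. Points may be repeated, so smaller sets of points are covered as well.

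**LEMMA 1.** *The function $\omega(\sigma)/\sigma$ is nonincreasing. There is a rational $\kappa\in[1/2,1]$ with $\omega(\sigma)=\Theta(\sigma^\kappa)$. If the payoffs are rational, $\kappa$ is computable.*

**PROOF.** Dividing a ratio by $\sigma$ gives $\beta_{w_p}(a_p,a_q)/(\sigma+\|w_p-w_q\|)$, which proves the first claim.

Given $K$ points, link those at distance at most $\sqrt\sigma$. In each resulting cluster, give all points one joint action that is optimal at one of them. Ratios within a cluster are at most $K\sqrt\sigma$, and ratios between clusters are at most $\sqrt\sigma$. Hence
$$\sigma\le\omega(\sigma)\le(K+1)\sqrt\sigma.$$

We now use two standard facts [3]. The first-order theory of the reals has effective quantifier elimination, and a positive semialgebraic function of $\sigma$ is asymptotic at $0$ to $c\sigma^\kappa$ for some rational $\kappa$. Since each $R(a,w)$ is a polynomial in $w$, the function $\omega$ is semialgebraic. This gives $\kappa$. To compute it, enumerate fractions $M/N$ and decide for each whether there exist $c,C>0$ such that $c\sigma^M\le\omega(\sigma)^N\le C\sigma^M$ on $(0,1]$. $\square$

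If some agent's audience is the whole team, all joint actions are adjacent. Taking $a_p$ optimal at $w_p$ then gives $\omega(\sigma)\le2\sigma$. Slower rates can therefore arise only in networks without such a leader.

## 4. TREEWALK: AN ALGORITHM FOR NOISY OBSERVATION

### 4.1 Algorithm Description

TreeWalk takes a confidence parameter $\delta\in(0,1/2]$. It plays arbitrarily for four rounds and then works in epochs. Epoch $J\ge1$ consists of rounds $4^J+1,\dots,4^{J+1}$ and uses the parameters
$$\sigma=2^{-J},\qquad r=C_0\,\sigma\sqrt{J+\ln(1/\delta)},\qquad \rho=24r,\qquad \lambda=(k+1)\frac{\omega(\sigma)}{\sigma},$$
where $C_0\ge1$ is a sufficiently large constant. There are four modules. Choices left open are made by a fixed rule that all agents share.

- **Estimate.** Agent $i$ lets $\hat w_i$ be a point of $W$ nearest to the mean of $\psi_i(s_i)$ over the first $4^J$ rounds. At the start of the epoch, the agents relay their signal counts in $n$ stages. In each stage every agent uses two of its actions to spell out the counts it knows. After $O(J)$ rounds, everyone in $i$'s audience knows $\hat w_i$. If the epoch ends first, the relay is abandoned.

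- **Shift.** In round $t$, put $\theta=(t\bmod 2^J)\,2^{-J}$. For $1\le j\le J$, the *level-$j$ walls* are the hyperplanes on which some coordinate lies in $\theta+2^{-j}\mathbb Z$. The *level-$j$ cells* are the nonempty intersections of $W$ with the resulting half-open cubes. The only level-0 cell is $W$. The *children* of a cell are the cells of the next level inside it.

- **Plan.** For a level-$j$ cell $X$, let
$$G(X)=\{a:\ \ell_w(a)\le\lambda2^{-j}\text{ for some }w\in X\}.$$
These sets shrink from parent to child, and at level 0 the set is $A$. Choose a component $Y(X)$ of each $G(X)$ so that $Y(X')\subseteq Y(X)$ whenever $X'$ is a child of $X$. Lemma 2 shows that this is possible. Choose $a(X)\in Y(X)$, keeping the parent's choice whenever it lies in $Y(X)$.

- **Walk.** Map the estimates to points of a tree, and read an action from the tree, as follows.

The tree has edges of length one, and its vertices are labeled by joint actions. The root represents the level-0 cell and has that cell's chosen action as its label. Below the vertex representing $X$, attach a new path for each child $X'$. Its labels trace a shortest path from $a(X)$ to $a(X')$ inside $Y(X)$, and its last vertex represents $X'$. If $a(X')=a(X)$, the same vertex represents both cells.

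Along a chain of cells, $a(X)$ changes only when $Y(X)$ strictly shrinks. The tree therefore has depth at most $K^2$. Give each edge an *owner*, an agent whose audience contains all coordinates in which the two end labels differ.

For $w\in W$, let $X_0\supseteq\dots\supseteq X_J$ be its cells, and let $0=h_0\le\dots\le h_J$ be the depths of their vertices. Let $g_j(w)$ be the distance from $w$ to the nearest level-$j$ wall. Define $\varphi(w)$ to be the point on the path from the root to the vertex of $X_J$ at depth
$$h(w)=\min\Big\{h_J,\ \min_{1\le j\le J}\big(h_{j-1}+g_j(w)/\rho\big)\Big\}.$$
Thus $\varphi(w)$ retreats toward the root as $w$ nears a wall.

Agent $i$ finds an edge containing $\varphi(\hat w_i)$. If $i$ is in the audience of that edge's owner $i'$, it replaces its point by $\varphi(\hat w_{i'})$. It then takes the vertex nearest to its point, breaking ties toward the root, and plays its own coordinate of that vertex's label. If the tree has no edges, it uses the root.

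**THEOREM 1.** *Under Identification, for every $w\in W$, with probability at least $1-\delta$, TreeWalk satisfies*
$$\sum_{t=1}^T\ell_w(a_t)\le C\,T\,\omega(T^{-1/2})\,\ln T\,\sqrt{\ln(T/\delta)}\qquad\text{for all }T\ge2.$$
*With $\delta=1/2$, its expected total loss is at most $C\,T\omega(T^{-1/2})\ln^{3/2}T$.*

**PROOF.** We need two lemmas. The first explains why $K$ points suffice in the definition of $\omega$.

**LEMMA 2.** *For every epoch and shift, the nested components required by the Plan module exist.*

*Proof.* Consider pairs $(X,Y)$ in which $Y$ is a component of $G(X)$. No pair at level $J$ is *dead*. At an earlier level, $(X,Y)$ is dead if $X$ has a child $X'$ such that $(X',Y')$ is dead for every component $Y'\subseteq Y$ of $G(X')$. This includes the case in which there is no such component. If the level-0 pair $(W,A)$ is not dead, the required components can be chosen from the top down.

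An assignment of joint actions to a set of points is *coherent* if, for every cell $X$, the actions assigned to points in $X$ all lie in one component of $G(X)$. We claim that if $(X,Y)$ is dead, then some nonempty set of at most $|Y|$ points of $X$ has no coherent assignment with values in $Y$.

We argue by induction, starting from the deepest level. Let $X'$ be the child that makes the pair dead, and let $Y_1,\dots,Y_s$ be the components of $G(X')$ inside $Y$. The other components of $G(X')$ are disjoint from $Y$. If $s=0$, any single point of $X'$ proves the claim.

Otherwise, take the union of the sets given by the dead pairs $(X',Y_i)$. It has at most $\sum_i|Y_i|\le|Y|$ points. A coherent assignment with values in $Y$ would have all its values in a single $Y_i$. Its restriction to the set for $(X',Y_i)$ would contradict the induction hypothesis. This proves the claim.

Now take any set of at most $K$ points. By the definition of $\omega$, it has an assignment with all ratios at most $\omega(\sigma)$. If $w_p$ and $w_q$ lie in a cell $X$ of level $j\ge1$, then
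$$\beta_{w_p}(a_p,a_q)\le\omega(\sigma)\big(1+k2^{-j}/\sigma\big)\le\lambda2^{-j}.$$
So $a_p$ and $a_q$ are joined inside $G(X)$. The assignment is therefore coherent, and $(W,A)$ is not dead. $\square$

**LEMMA 3.** *Suppose the relay is complete and $\|\hat w_i-w\|\le r$ for all $i$. Then the team plays the label of the vertex at depth $\lfloor h(w)\rfloor$ or $\lceil h(w)\rceil$ on the path of $w$.*

*Proof.* We first show that $\|w-w'\|\le r$ implies that $\varphi(w)$ and $\varphi(w')$ are within distance $3r/\rho=1/8$ in the tree. Each $g_j$ is 1-Lipschitz, so this is clear if the two points share their level-$J$ cell.

Otherwise, let $j$ be the first level at which their cells differ. Then $g_j(w)$ and $g_j(w')$ are at most $r$, so both depths are at most $h_{j-1}+r/\rho$. The two paths coincide down to depth $h_{j-1}$. Moreover,
$$\min\{h(w),h_{j-1}\}=\min\Big\{h_{j-1},\ \min_{1\le l<j}\big(h_{l-1}+g_l(w)/\rho\big)\Big\},$$
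and the same formula holds for $w'$. Truncating at depth $h_{j-1}$ thus moves each point by at most $r/\rho$ and leaves the two within $r/\rho$ of each other.

Hence every $\varphi(\hat w_i)$ is within $1/8$ of $\varphi(w)$. If $\varphi(w)$ is within $1/4$ of a vertex, every agent selects that vertex. If not, all the points lie in the interior of one edge. The owner's audience then selects a common endpoint, and every other agent has the same action at both endpoints. In either case the joint action is the stated label. $\square$

By Identification and Hoeffding's inequality, all estimates in epoch $J$ are within $r$ of $w$ with probability at least $1-\delta4^{-J}$. Suppose that they are, and consider a round after the relay.

The distances $g_j(w)$ are nonincreasing in $j$. If $g_j(w)\ge K^2\rho$, it follows that $h(w)\ge h_j$. By Lemma 3 the joint action then lies in $Y(X_j)$, so its loss at $w$ is at most $(\lambda+k)2^{-j}\le2\lambda2^{-j}$. The same bound always holds for $j=0$. Taking the largest admissible $j$ gives
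$$\ell_w(a_t)\le2\lambda\Big(\sigma+\sum_{j=1}^J2^{1-j}\,\mathbf 1\{g_j(w)<K^2\rho\}\Big).$$

Over the epoch, $\theta\bmod 2^{-j}$ takes each of $2^{J-j}$ equally spaced values equally often. For any $x\ge0$, the fraction of shifts with $g_j(w)\le x$ is therefore at most
$$k(2x+\sigma)2^j.\tag{1}$$
The average of our loss bound over the epoch is thus $O(\lambda J\rho)$. Including the relay, the epoch costs at most
$$C\,4^J\omega(2^{-J})\,J\sqrt{J+\ln(1/\delta)}.$$

Every epoch that has begun by round $T$ has $4^J<T$. For such epochs, Lemma 1 gives $2^J\omega(2^{-J})\le\sqrt T\,\omega(T^{-1/2})$. Summing over $J$ and taking a union bound proves the first statement. A failed estimate adds at most $3\cdot4^J\cdot\delta4^{-J}$ to the expected loss of its epoch, which proves the second. $\square$

### 4.2 A Matching Lower Bound

**THEOREM 2.** *Under Noise, every nontrivial game has $\mathrm{Reg}(T)\ge c\,T\omega(T^{-1/2})$ for all $T\ge1$, even if the agents share randomness and know $T$.*

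**PROOF.** Fix an algorithm whose expected total loss is at most $TL$ for every $w$, and put $\sigma=T^{-1/2}$. We show that $\sigma\le CL$ and that $\omega(\sigma)\le C(L+\sigma)$.

Let $P_w$ be the law of one round's signal profile, and let $\pi=\min_{s,b}Q(s\mid b)>0$. Then $P_w(s)\ge\pi$ and $|P_w(s)-P_{w'}(s)|\le\|w-w'\|$.

*The cost of estimation.* Let $V(w)=\max_aR(a,w)$. Suppose $V$ were affine in each opponent's strategy separately. Then a joint action optimal against uniform opponents would be optimal against every $b$, and the game would be trivial.

So there is a segment, along which only one opponent's strategy varies, on which $V$ has a kink. Let $w^+$ and $w^-$ lie at distance $c_0\sigma$ on either side of the kink. Each $R(a,\cdot)$ is affine on the segment, so
$$\ell_{w^+}(a)+\ell_{w^-}(a)\ge c\,c_0\,\sigma\qquad\text{for every }a.$$
The relative entropy between the two laws of all $T$ signal profiles is $O(c_0^2)$. For a small constant $c_0$, Pinsker's inequality makes their total variation distance at most $1/2$. Hence $L\ge c\sigma$.

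*The cost of agreement.* We first remove the correlation between the agents' signals.

**LEMMA 4.** *Let $r_0=\pi/(4n)$ and $w_0\in W$. For all $w\in W$ within distance $r_0$ of $w_0$, a sample from $P_w$ can be generated as follows. First draw a variable $\xi$ whose law does not depend on $w$. It names an agent $i$ and fixes all signals except $s_i$. Then draw $s_i$ from a law $q^w(\cdot\mid\xi)$ whose entries are at least $\pi/2$ and are $(2n/\pi)$-Lipschitz in $w$.*

*Proof.* Let $M_i$ be the operator that averages a function of $s$ uniformly over coordinates $1,\dots,i$, with $M_0$ the identity. Put
$$H_i^w=(M_{i-1}-M_i)(P_w-P_{w_0}).$$
These functions add up to $P_w-P_{w_0}$. Each $H_i^w$ sums to zero over $s_i$, vanishes at $w=w_0$, and has entries that are 2-Lipschitz in $w$.

Let $\xi=(i,s_{-i})$, where $i$ is uniform and $s_{-i}$ has its marginal law under $P_{w_0}$. Set
$$q^w(s_i\mid\xi)=\frac{P_{w_0}(s)+nH_i^w(s)}{P_{w_0}(s_{-i})}.$$
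The numerator is at least $\pi/2$, and the denominator lies in $[\pi,1]$. So this is a probability law with the stated bounds. The resulting law of $s$ is $\frac1n\sum_i(P_{w_0}+nH_i^w)=P_w$. $\square$

Take any $w_1,\dots,w_K$, and link points at distance at most $r_0/K$. Pairs in different clusters have ratio at most $K\sigma/r_0$ under every assignment. It therefore suffices to find a good assignment for each cluster separately. Fix a cluster and one of its points $w_0$. The cluster's convex hull lies in $W$ and within distance $r_0$ of $w_0$.

Let $\Xi$ consist of a uniformly random round $t\le T$, all of the algorithm's random seeds, and the variables $\xi$ of all rounds. Its law does not depend on $w$. Given $\Xi$, the agents' signal histories $m_1,\dots,m_n$ before round $t$ are independent. Call their laws $\nu_i^w$. Lemma 4, additivity of relative entropy and Pinsker's inequality give
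$$\mathrm{TV}(\nu_i^w,\nu_i^{w'})\le C\|w-w'\|/\sigma.\tag{2}$$

Given $\Xi$, the joint action in round $t$ is a function $f(m_1,\dots,m_n)$. Changing $m_i$ affects only $i$'s audience, so it moves $f$ to an equal or adjacent joint action. Averaged over $\Xi$, the expected value of $\ell_w(f)$ under $\prod_i\nu_i^w$ is at most $L$.

Join each two points $w_p,w_q$ of the cluster by a chain of
$$N_{pq}\le C\big(1+\|w_p-w_q\|/\sigma\big)$$
equal steps along their segment. Different chains have separate interior nodes. The result is a graph of maximum degree at most $K$. By (2), we can take the steps short enough that the laws at neighboring nodes are within $1/(2K)$ in total variation.

For each node $z$ and agent $i$, take the pointwise minimum of $\nu_i^{z'}$ over $z'=z$ and all neighbors $z'$ of $z$. This measure has mass at least $1/2$. Normalize it and draw a history $m_i(z)$ from it, independently for all $i$ and $z$. The law of $m_i(z)$ is then at most $2\nu_i^{z'}$ for each such $z'$. Assign to $w_p$ the joint action
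$$a_p=f\big(m_1(w_p),\dots,m_n(w_p)\big).$$

Walk along the chain from $w_p$ to $w_q$. At each step from $z$ to $z'$, replace the histories $m_i(z)$ by $m_i(z')$ one agent at a time. Applying $f$ gives a walk from $a_p$ to $a_q$ in the graph on $A$.

Each profile of histories met during the step from $z$ has law at most $2^n\prod_i\nu_i^z$. Its expected loss at $z$, averaged also over $\Xi$, is therefore at most $2^nL$. Bounding the largest of these losses by their sum, and using the Lipschitz property to pass from $z$ to $w_p$, we obtain
$$\mathbb E\,\beta_{w_p}(a_p,a_q)\le(n+1)N_{pq}\,2^nL+\|w_p-w_q\|.$$
For $p=q$, the same domination gives $\mathbb E\,\ell_{w_p}(a_p)\le2^nL$.

Every ratio in the cluster thus has expectation at most $C(L+\sigma)$. There are at most $K^2$ ratios, so some outcome of the draws makes all of them at most $CK^2(L+\sigma)$. Since the $K$ points were arbitrary, $\omega(\sigma)\le C(L+\sigma)$. $\square$

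Lemma 1 and the two theorems give the classification.

**COROLLARY 1.** *Assume Noise and Identification. A trivial game has zero regret. Every other game, with every network, has a rational $\gamma=1-\kappa/2\in[1/2,3/4]$ such that*
$$c\,T^\gamma\le\mathrm{Reg}(T)\le C\,T^\gamma\ln^{3/2}T\qquad(T\ge2).$$
*The exponent does not depend on $Q$ and is computable when the payoffs are rational.*

In the language of Targeted Group Optimality, a nontrivial game requires $\epsilon^{-2/\kappa}$ rounds, up to logarithmic factors, to reach expected average loss $\epsilon$.

## 5. THE POSSIBLE RATES

### 5.1 One Opponent

Suppose there is one opponent, with $m$ actions. This also covers several opponents who may correlate their stationary play. Call $U\subseteq A$ a *best-response set* if $U=\{a:\ell_w(a)=0\}$ for some $w$.

Consider the following contest. A challenger names a best-response set $U_1$, and the team answers with a component $Y_1$ of $U_1$. In each later turn, the challenger names a best-response set $U_j\subseteq U_{j-1}$. The team must answer with a component $Y_j$ of $U_j$ that lies inside $Y_{j-1}$.

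**Depth:** *The depth $d\ge1$ is the largest number of answers that the team can be sure of giving, or $\infty$ if there is no largest.*

Backward induction computes $d$. A finite depth is at most $m-1$. To see this, note that if $U'\subsetneq U$ are best-response sets, the polytope on which all of $U$ is optimal is a proper face of the polytope for $U'$. So the challenger can name at most $m$ distinct sets, and the team can repeat its answer whenever a set is repeated.

**THEOREM 3.** *With one opponent, $\kappa=d/(d+1)$ if $d$ is finite, and $\kappa=1$ otherwise. Under Noise and Identification, a nontrivial game therefore has regret exponent*
$$\gamma=\frac{d+2}{2d+2},$$
*read as $1/2$ for $d=\infty$. Every depth occurs in a nontrivial game with two self-agents who do not see each other. For finite $d$, an opponent with $d+1$ actions suffices.*

**PROOF.** It is enough to consider small $\sigma$.

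*Upper bound on $\omega$.* Triangulate $W$ so that $\max_aR(a,w)$ is affine on every simplex. The barycentric coordinates $x_v(w)$, indexed by the vertices $v$, are Lipschitz functions on $W$, and
$$\ell_w(a)=\sum_vx_v(w)\,\ell_v(a).$$
For the vertex set $F$ of a simplex, let $U(F)$ consist of the joint actions optimal at every $v\in F$. This is the best-response set at the simplex's barycenter.

Let $u\le1/(2m)$, and fix a strategy with which the team gives $D$ answers. Take any $K$ points $w_p$. For $j=1,\dots,D$, choose $\theta_j\in[u^j/2,u^j]$ at distance at least $cu^j$ from all the numbers $x_v(w_p)$. This is possible because there are boundedly many such numbers. Put
$$F_j(p)=\{v:x_v(w_p)>\theta_j\}.$$
These sets are nonempty, increase with $j$, and span simplices. Every action in $U(F_j(p))$ has loss at most $mu^j$ at $w_p$.

Let the challenger name $U(F_1(p)),\dots,U(F_D(p))$, and let $a_p$ be the first element of the team's last answer in a fixed ordering of $A$. If $p$ and $q$ give the same sets $F_j$, then $a_p=a_q$ and their ratio is at most $mu^D$.

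Otherwise, let $j$ be the first index at which the sets differ. Then $\|w_p-w_q\|\ge cu^j$. Both actions lie in the same connected answer $Y_{j-1}$, where we put $Y_0=A$. Their barrier is therefore at most $mu^{j-1}$, and their ratio is at most $C\sigma/u$. Hence
$$\omega(\sigma)\le C(u^D+\sigma/u),$$
with $C$ independent of $D$ and $u$. For finite $d$, take $D=d$ and $u=\sigma^{1/(d+1)}$. For $d=\infty$, take $u=1/(2m)$ and let $D$ grow, which gives $\omega(\sigma)=\Theta(\sigma)$.

*Lower bound on $\omega$.* Let $d$ be finite and $u=\sigma^{1/(d+1)}$. The challenger has a strategy that leaves the team without an answer by turn $d+1$. Two different complete plays against this strategy diverge at some answer, so their last answers are disjoint subsets of $A$. There are thus at most $K$ complete plays.

For each best-response set $U$, fix a point $v_U$ at which exactly $U$ is optimal. For each complete play, list the named sets as $U_1,\dots,U_{d+1}$, repeating the last one if necessary. Associate with the play the point
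$$w=\frac{\sum_{j=1}^{d+1}u^{j-1}v_{U_j}}{\sum_{j=1}^{d+1}u^{j-1}}.$$
The points $v_{U_j}$ have a common best response, so $\ell_w$ is the same weighted average of their losses. Every action outside $U_j$ therefore has loss at least $c_1u^{j-1}$ at $w$, for a constant $c_1>0$.

Suppose $\omega(\sigma)<c_1u^d/(2d+3)$. Assign actions to these points so that all ratios are at most $\omega(\sigma)$. If plays $p$ and $q$ share $U_1,\dots,U_j$, their points are within distance $2(d+1)u^j$. Hence
$$\beta_{w_p}(a_p,a_q)\le\omega(\sigma)\big(1+2(d+1)u^j/\sigma\big)<c_1u^{j-1}.$$
So $a_p$ and $a_q$ lie in one component of $U_j$.

The team can now answer as follows. At turn $j$, it considers all complete plays consistent with the contest so far, and names the component of $U_j$ that contains their assigned actions. This component meets the previous answer and is connected in $U_{j-1}$, so it lies inside that answer. The team thus gives $d+1$ answers, a contradiction. We conclude that $\omega(\sigma)\ge c\sigma^{d/(d+1)}$.

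*Every depth occurs.* Any nontrivial two-agent game whose payoff ignores the second agent has connected best-response sets, and hence infinite depth.

For finite $d$, give the opponent actions $0,\dots,d$, and put $x_j=w(j)-w(0)$ for $1\le j\le d$. Every pattern of signs and zeros of $x$ is possible. Let the *nodes* be the strings over $\{+1,-1\}$ of lengths $1$ to $d$. They form a forest in which the children of a string are its one-symbol extensions.

Agent 1 chooses a node and a vector $e\in\{+1,-1\}^d$. Agent 2 chooses a node. The joint action is *legal* if the two nodes are equal or neighbors, and each of them, when it has length $j$, ends in $e_j$. Legal actions have expected payoff $\sum_je_jx_j$, and illegal actions have payoff $-2d$. Rescale these payoffs to $[0,1]$.

The best responses are the legal actions with $e_jx_j\ge0$ for all $j$. The challenger can shrink this set only by giving signs to coordinates of $x$ that were zero. Call a node of length $j$ *open* if its last symbol times $x_j$ is nonnegative.

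The components of the best-response set correspond to the components of the forest of open nodes. In one direction, a best response uses only open nodes, and a unilateral change preserves one of them. In the other, agent 1 can adjust $e$ while both agents stand on one node. Since neighboring nodes constrain different coordinates of $e$, the agents can then move to an open neighbor one at a time.

The team gives $d$ answers by keeping a marker on an open node and naming the marker's component. The marker starts on a node of length one. When its node closes, it moves to an open child, which exists unless the length is already $d$.

To prevent a further answer, the challenger starts from $x=0$. The team's $j$th answer is then the full subtree at some node of length $j$, and the challenger closes that node by giving $x_j$ the opposite sign. After $d$ answers nothing remains. $\square$

### 5.2 Several Opponents

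With several independent opponents, payoffs can involve products of unknown probabilities. This fills the gaps between the rates of Theorem 3.

**THEOREM 4.** *Under Noise and Identification, every rational in $[1/2,3/4]$ is the regret exponent of a game with two self-agents who do not see each other and finitely many opponents with two actions each.*

**PROOF.** The coin game of Section 1 has depth one and gives $3/4$. The game in which only agent 1's guess counts has infinite depth and gives $1/2$. For the other values, we obtain $\kappa=\alpha/(\alpha+1)$ for each $\alpha=1+M/N$, where $M,N$ are positive integers.

Take $1+M+N$ opponents with actions $\pm1$ and means $x,y_1,\dots,y_M,z_1,\dots,z_N$. Let
$$f_0=x,\qquad f_1=y_1\cdots y_M\,(x-z_1\cdots z_N),$$
and let $f_2,f_3,\dots$ list all the functions $y_i$ and $z_j-y_i$. Each $f_l$ is affine in every variable, so it is the expectation of a function of the opponents' actions.

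Suppose $f_l>0$ for all $l\ge1$, and put $\eta=\max_iy_i$. Then $x>z_1\cdots z_N>\eta^N>0$, so
$$f_1\le\eta^Mx\le x^\alpha.\tag{3}$$

Each agent chooses a type, 1 or 2. Agent 1 also chooses a sign $e_l$ for each $f_l$. A joint action is legal of type 1 if both agents choose 1 and $e_0=+1$. It is legal of type 2 if both choose 2 and $e_l=-1$ for some $l\ge1$. Legal actions have expected payoff $\sum_le_lf_l$. Illegal actions have a constant payoff at least one below every legal payoff. Rescaling to $[0,1]$ changes only constants.

Some legal action always earns $\sum_l|f_l|$. It can be taken of type 1 if $x\ge0$, and of type 2 otherwise. Before rescaling, the smallest losses of the two types are therefore
$$2\max\{-x,0\}\qquad\text{and}\qquad2\max\Big\{\min_{l\ge1}f_l,\ 0\Big\}.$$
Legal actions of the same type are adjacent. Every path between the two types passes through an illegal action.

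Put $u=\sigma^{1/(\alpha+1)}$, with $\sigma$ small. Given $K$ points, choose a threshold in $[u/2,u]$ at distance at least $cu$ from all their $x$-coordinates. Assign the best action of type 1 to points above the threshold, and the best action of type 2 to points below it. By (3), each assigned action has loss $O(u^\alpha)$ at its own point. Ratios within a type are then $O(u^\alpha+\sigma)$, and ratios between types are $O(\sigma/u)$. Thus $\omega(\sigma)=O(u^\alpha)$.

For the reverse bound, take the two points with $y_i=u^{1/N}$, $z_j=2u^{1/N}$ and $x=\pm2^{N+1}u$. At the point with positive $x$, every action that is not legal of type 1 loses at least $cu^\alpha$. At the other point, the same holds for every action that is not legal of type 2. An assignment that avoids both losses has a constant barrier across a distance $O(u)$, and hence a ratio of at least $c\sigma/u=cu^\alpha$. So $\omega(\sigma)=\Theta(\sigma^{\alpha/(\alpha+1)})$. $\square$

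### 5.3 Self-Agents with Different Payoffs

If the self-agents have payoffs $R_i\in[0,1]$, the results above apply to any fixed weighted average of them. The criterion of [15] also asks that each agent receive its guaranteed value against the actual stationary opponents,
$$V_i(w)=\max_{\mu_i\in\Delta(A_i)}\ \min_{a_{-i}}R_i(\mu_i,a_{-i},w).$$
Under this extra requirement we determine only the worst-case rate over games. The proof combines the linear program of [15] with rounding as in [12].

**THEOREM 5.** *Under Identification, there is a deterministic algorithm with the following guarantee for every $w$. With probability at least $1-\delta$, for all $T\ge2$, the empirical distribution $\bar\mu$ of the first $T$ joint actions satisfies $R_i(\bar\mu,w)\ge V_i(w)-\epsilon$ for every $i$, and no distribution on $A$ improves every self-agent's payoff by more than $\epsilon$. Here*
$$\epsilon=C\,T^{-1/4}\sqrt{\ln(T/\delta)}.$$
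*The exponent $1/4$ cannot be increased in general.*

**PROOF.** Let $\mathrm{OPT}(w)$ be the largest value of $\sum_iR_i(\mu,w)$ over $\mu\in\Delta(A)$ with $R_i(\mu,w)\ge V_i(w)$ for all $i$. The product of the agents' maximin strategies meets these constraints.

Use the epochs and estimates of Section 4, without the relay. Use only the cells of level $\lceil J/2\rceil$, whose diameter is at most $\eta=k2^{-J/2}$. In each cell $X$ fix a point $w_X$. Let $\mu_X$ maximize the total payoff at $w_X$, with every constraint relaxed by $\eta$. The functions $R_i$ and $V_i$ are $\frac12$-Lipschitz in $w$, so for every $w\in X$,
$$R_i(\mu_X,w)\ge V_i(w)-2\eta,\qquad\sum_iR_i(\mu_X,w)\ge\mathrm{OPT}(w)-n\eta.$$

Give each of the $2^J$ shifts a block of $3\cdot2^J$ consecutive rounds. In that block, each agent finds the cell $X$ containing its own estimate. It plays its part of a fixed sequence whose frequencies are within $O(2^{-J})$ of $\mu_X$.

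When all estimates are within $r$ of $w$, inequality (1) shows that the agents all use the cell of $w$, except in a fraction $O(r2^{J/2})$ of the blocks. Summing over blocks and epochs, and allowing for one incomplete block, gives
$$R_i(\bar\mu,w)\ge V_i(w)-\epsilon,\qquad\sum_iR_i(\bar\mu,w)\ge\mathrm{OPT}(w)-\epsilon.$$
A distribution that improved every payoff by more than $\epsilon$ would meet the constraints and exceed $\mathrm{OPT}(w)$, which is impossible.

Finally, apply such a guarantee with $\delta=1/T$ to the coin game under Noise. An exponent larger than $1/4$ would give regret $o(T^{3/4})$, contrary to Theorems 2 and 3. $\square$

## 6. CONCLUSIONS AND FUTURE WORK

We have classified, up to logarithmic factors, the rates at which a team with a common payoff learns against stationary opponents under noisy private signals that identify them. The rate is set by how far in advance the team must choose between near-optimal joint actions that it cannot cheaply move between. With one opponent, this is measured by an integer depth. With several, it produces every rational exponent between $1/2$ and $3/4$.

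Several questions remain. We do not know the exact logarithmic factors, and we have not optimized our constants, some of which are exponential in the number of agents. For self-agents with different payoffs and individual guarantees, we have the worst-case rate but no classification by game. We have also assumed known teammates and stationary opponents, so our results do not address the Safety criterion of [15].

The most natural next step is to let the signals depend on the team's actions. The agents would then have to pay both for information and for agreement. A classification in that setting would contain both ours and the stochastic case of the single-agent classification in [2].
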